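# A short primal-dual proof for prize collecting forest problems with submodular penalty functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the approximation results of Sharma, Swamy and Williamson [SSW07] for the prize-collecting forest problem. The model is theirs: an arbitrary 0-1 connectivity requirement function, and an oracle for a monotone submodular penalty function with the emptyset, union, complement and inactivity properties. One deterministic polynomial-time algorithm finds a forest costing at most $1/(1-\mathrm e^{-1/2})\approx 2.54$ times the value of the LP relaxation, which gives both their guarantee of 3 and their guarantee of 2.54. It calls the ordinary primal-dual Steiner forest algorithm at most once per vertex and adds up multiples of the resulting dual solutions. It never solves the relaxation. A further short argument shows that the same forest costs at most twice the integer optimum, matching a result of Ahmadi et al. [AGH+25].

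## 1 Introduction and related work

In a prize-collecting network design problem, a connectivity requirement may be left unmet at a price. Two methods have long been used for such problems. One is the primal-dual method of Agrawal, Klein and Ravi [AKR95] and Goemans and Williamson [GW95], modified so that a component stops growing once it has paid its penalty. The other is the threshold rounding of Bienstock, Goemans, Simchi-Levi and Williamson [BGSW93]. Goemans observed that a random threshold gives the factor

$$\rho=\frac{1}{1-\mathrm e^{-1/2}}\approx 2.54$$

(see [WS11, Section 5.7]). For the prize-collecting Steiner forest problem, Hajiaghayi and Jain [HJ06] obtained 3 by the first method and $\rho$ by the second.

Sharma, Swamy and Williamson [SSW07] extended both results to the *prize-collecting forest problem* (PCF), where the penalty is a submodular function of the family of violated cuts. Their 3-approximation needs its own growth phase and reverse delete analysis. Their $\rho$-approximation, stated for proper requirement functions, solves an LP with doubly exponentially many variables, using a convex reformulation, the ellipsoid method and a laminar structure theorem. Hajiaghayi, Khandekar, Kortsarz and Nutov [HKKN12] and Li, Du, Xiu and Xu [LDXX15] give other LP rounding results for submodular penalties.

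More recently, Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi obtained a 2-approximation, first for prize-collecting Steiner forest [AGH+24] and then for PCF [AGH+25]. The latter applies the 3-approximation of [SSW07] recursively, and so relies on that algorithm and its analysis. Its guarantee is relative to the integer optimum. It does not replace the bound relative to the LP, since the integrality gap is at least $9/4$ already for prize-collecting Steiner forest [KOP+17].

In this paper, we show that neither a modified growth phase nor a solution of the LP is needed. The unmodified Steiner forest algorithm supplies a direction in which to raise the dual, and a single differential inequality gives the factor $\rho$.

The model is as follows. We are given an undirected graph $G=(V,E)$ on $n$ vertices with rational costs $c_e\ge0$, a function $f:2^V\to\{0,1\}$, and an oracle for a function $\pi$ that assigns a nonnegative integer to each family of subsets of $V$. For all families $\mathcal S,\mathcal T$ and all sets $S,S'\subseteq V$, we assume:

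- (Emptyset) $\pi(\emptyset)=0$.
- (Monotonicity) $\pi(\mathcal S)\le\pi(\mathcal T)$ whenever $\mathcal S\subseteq\mathcal T$.
- (Submodularity) $\pi(\mathcal S\cup\mathcal T)+\pi(\mathcal S\cap\mathcal T)\le\pi(\mathcal S)+\pi(\mathcal T)$.
- (Union) $\pi(\{S,S',S\cup S'\})=\pi(\{S,S'\})$.
- (Complement) $\pi(\{S,V\setminus S\})=\pi(\{S\})$.
- (Inactivity) $\pi(\{S\})=0$ whenever $f(S)=0$.

Let $\delta(S)$ be the set of edges that *cross* $S$, meaning that they have exactly one end in $S$. For $F\subseteq E$, let $\mathcal U(F)$ be the family of sets crossed by no edge of $F$. The goal is to minimize

$$\operatorname{cost}(F)=c(F)+\pi(\{S\in\mathcal U(F):f(S)=1\}).$$

We write $\mathrm{OPT}$ for the minimum, and $\mathrm{OPT}_{LP}\le \mathrm{OPT}$ for the value of the relaxation

$$
\begin{aligned}
\min\quad & c\cdot x+\pi\cdot z=\sum_e c_ex_e+\sum_{\mathcal S}\pi(\mathcal S)z_{\mathcal S} &&\text{(PCF-LP)}\\
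\text{s.t.}\quad & \sum_{e\in\delta(S)}x_e+\sum_{\mathcal S\ni S}z_{\mathcal S}\ge f(S)\quad\forall S\subseteq V,\qquad x,z\ge0 .
\end{aligned}
$$

Under these assumptions, and for arbitrary $f$, we find in polynomial time a forest of cost at most $\rho\cdot\mathrm{OPT}_{LP}$, together with a feasible dual solution that certifies the bound (Theorems 4.1 and 5.1). Since $\rho<3$, this proves both approximation results of [SSW07]. The same forest costs at most $2\cdot\mathrm{OPT}$ (Theorem 6.1). We use two outside results, the classical Steiner forest algorithm and submodular function minimization. Both are also used in [SSW07].

Several ingredients are borrowed. The dual program and the two elementary Lemmas 2.1 and 4.1, which we reprove, come from [HJ06, SSW07]. The pattern of paying for tight families, solving again and keeping the best forest comes from [AGH+24, AGH+25], as does the idea in Section 6 of deleting optimal edges that cross a tight set alone. The differential inequality has the form familiar from the continuous greedy algorithm [CCPV11]. The line search is the discrete Newton method, with a nesting argument that goes back to Topkis [Top78] (see [GGJ17]). What is new, to our knowledge, is the accumulation of ordinary Steiner forest duals into one dual solution for PCF, and the analyses that this permits.

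Section 2 records a property of the model and states the two outside results. Section 3 gives the algorithm, Section 4 proves the factor $\rho$, and Section 5 bounds the running time. Section 6, which is not needed for the results of [SSW07], proves the factor 2.

## 2 The model

**2.1 Closures and atoms.** Submodularity implies subadditivity, so by inactivity and monotonicity, adding a set with $f(S)=0$ to a family does not change its penalty. Hence

$$\operatorname{cost}(F)=c(F)+\pi(\mathcal U(F)).$$

Let $\mathcal T$ be a nonempty family. Its *atoms* are the classes of the partition of $V$ in which two vertices are together when they belong to the same members of $\mathcal T$. Repeatedly taking unions and complements of members of $\mathcal T$ produces exactly the unions of atoms. We denote this family by $\operatorname{closure}(\mathcal T)$.

**LEMMA 2.1.** *For every nonempty family $\mathcal T$, we have $\pi(\operatorname{closure}(\mathcal T))=\pi(\mathcal T)$.*

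*Proof.* Let $S,S'\in\mathcal T$. Adding $S\cup S'$ to $\{S,S'\}$ costs nothing, and neither does adding $V\setminus S$ to $\{S\}$. By submodularity and monotonicity, adding either set to the larger family $\mathcal T$ also costs nothing. Repeat until the closure is reached. ∎

**2.2 Two standard subroutines.** For a vector $y\ge0$ indexed by the subsets of $V$, write

$$y(\mathcal S)=\sum_{S\in\mathcal S}y_S,\qquad |y|=\sum_{S\subseteq V}y_S,\qquad \ell_e(y)=\sum_{S:\,e\in\delta(S)}y_S .$$

A set *splits* a group of vertices if it contains some but not all of them. The first subroutine is the primal-dual algorithm for the Steiner forest problem, with no penalties.

**FACT 2.1** ([AKR95, GW95]). *Let $V$ be partitioned into groups, each contained in a connected component of $G$. In polynomial time one can compute a forest $F$ that connects each group, and a rational vector $y\ge0$, such that*

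$$c(F)\le2|y|\qquad\text{and}\qquad \ell_e(y)\le c_e\quad\forall e\in E.$$

*The support of $y$ has at most $2n$ sets, and each of them splits some group.*

**FACT 2.2** ([IFF01, Sch00]). *A minimizer of a rational-valued submodular function, given by a value oracle, can be found in time polynomial in the size of the ground set and the encoding length of the values.*

## 3 The primal dual algorithm

The dual of (PCF-LP) is

$$
\begin{aligned}
\max\quad&\sum_S f(S)\,Y_S &&\text{(PCF-D)}\\
\text{s.t.}\quad&\ell_e(Y)\le c_e\quad\forall e\in E,\\
&Y(\mathcal S)\le\pi(\mathcal S)\quad\forall\mathcal S\subseteq2^V,\qquad Y\ge0 .
\end{aligned}
$$

The *slack* of a family is $\sigma(\mathcal S)=\pi(\mathcal S)-Y(\mathcal S)$, which is a submodular function of $\mathcal S$. We call $Y\ge 0$ *admissible* if all slacks are nonnegative, and we call a family *tight* if its slack is zero.

The algorithm keeps an admissible vector $Y$ and a tight family $\mathcal T$ whose penalty it is prepared to pay. It connects the atoms of $\mathcal T$ by Fact 2.1, and then moves $Y$ in the direction $y$ as far as admissibility allows. It ignores the edge constraints on $Y$, which the analysis will handle.

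> **Algorithm 1.**
>
> 1. Let $K_1,\dots,K_r$ be the components of $G$, and set $\mathcal T=\{K_1,\dots,K_r\}$. Set $Y_{K_j}=\pi(\{K_1,\dots,K_j\})-\pi(\{K_1,\dots,K_{j-1}\})$ for each $j$, and $Y_S=0$ for all other sets.
> 2. Apply Fact 2.1 to the atoms of $\mathcal T$, obtaining $F$ and $y$. Record $F$ with the *price* $c(F)+\pi(\mathcal T)$.
> 3. If $y=0$, return a recorded forest of least price.
> 4. Among families with $y(\mathcal S)>0$, find one that minimizes $\varepsilon=\sigma(\mathcal S)/y(\mathcal S)$.
> 5. Set $Y\leftarrow Y+\varepsilon y$ and $\mathcal T\leftarrow\mathcal T\cup\mathcal S$, and go to step 2.

Step 1 ensures that each atom lies in a component of $G$, as Fact 2.1 requires. The family added in step 5 contains a set with $y_S>0$, and this set splits an atom. So the number of atoms increases, and there are at most $n$ iterations.

It helps to view the run in continuous time, starting at $t=0$. An iteration occupies a half-open interval of length $\varepsilon$, possibly empty, during which $Y$ grows with velocity $y$. The last iteration, in which $y=0$, lasts forever. We write $Y^t$, $y^t$ and $\mathcal T^t$ for the values at time $t$, so that

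$$Y^t=Y^0+\int_0^t y^s\,ds .$$

## 4 Analysis of the primal dual algorithm

Let $A$ be the least recorded price. We first bound $A$ in terms of the dual at each moment, and then show that this bound forces the dual to grow quickly.

**4.1 The penalty is paid for by the dual.**

**LEMMA 4.1.** *If $Y$ is admissible and $\mathcal S$ is tight, then $\sigma(\mathcal W\cup\mathcal S)\le\sigma(\mathcal W)$ for every family $\mathcal W$. In particular, a union of tight families is tight.*

*Proof.* We have $\sigma(\mathcal W\cup\mathcal S)\le\sigma(\mathcal W)+\sigma(\mathcal S)-\sigma(\mathcal W\cap\mathcal S)\le\sigma(\mathcal W)$. ∎

**LEMMA 4.2.** *Throughout the run, $Y$ is admissible and $\mathcal T$ is tight. Moreover, $\ell_e(Y^t)\le t\,c_e$ for all $e$ and $t$.*

*Proof.* In step 1, $Y\ge0$ by monotonicity, and $\mathcal T$ is tight because the sum telescopes. For $K_j\in\mathcal S$, submodularity bounds $Y_{K_j}$ by the cost of adding $K_j$ to $\mathcal S\cap\{K_1,\dots,K_{j-1}\}$. Summing gives $Y(\mathcal S)\le\pi(\mathcal S\cap\mathcal T)\le\pi(\mathcal S)$, so $Y$ is admissible.

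The choice of $\varepsilon$ keeps $Y$ admissible and makes $\mathcal S$ tight. As $Y$ never decreases, $\mathcal T$ stays tight, and then $\mathcal T\cup\mathcal S$ is tight by Lemma 4.1. Finally, $\ell_e(Y^0)=0$ because no edge crosses a component of $G$, and $\ell_e(y^s)\le c_e$ for all $s$. ∎

**LEMMA 4.3.** *The returned forest costs at most $A$, and for every $t\geq 0$,*

$$A\le 2|y^t|+\pi(\mathcal T^t)\le 2|y^t|+|Y^t|.\tag{4.1}$$

*Proof.* In any iteration, $F$ connects each atom of $\mathcal T$, so every set in $\mathcal U(F)$ is a union of atoms. By Lemma 2.1 and monotonicity, $\pi(\mathcal U(F))\le\pi(\mathcal T)$. Thus each recorded forest costs at most its price. The first inequality in (4.1) holds because $c(F)\le2|y|$, and the second because $\mathcal T^t$ is tight. ∎

**4.2 Growth of the dual.**

**THEOREM 4.1.** *Let $f$ be any 0-1 function and let $\pi$ have the six properties of Section 1. Let $F$ be the output of Algorithm 1. Then for every $t>0$ and every feasible solution $(x,z)$ of (PCF-LP),*

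$$\operatorname{cost}(F)\le\frac{t\,(c\cdot x)+\pi\cdot z}{1-\mathrm e^{-t/2}} .$$

*In particular, $\operatorname{cost}(F)\le\rho\cdot\mathrm{OPT}_{LP}$. The vector $Y^1$ is feasible for (PCF-D) and has value at least $\operatorname{cost}(F)/\rho$.*

*Proof.* The function $\varphi(t)=|Y^t|$ is continuous and piecewise linear, with slope $|y^t|$. So (4.1) says that

$$2\varphi'+\varphi\ge A .$$

Hence $\mathrm e^{t/2}(\varphi(t)-A)$ is nondecreasing. Since $\varphi(0)\ge0$, we get

$$|Y^t|\ge(1-\mathrm e^{-t/2})\,A .\tag{4.2}$$

If $f(S)=0$, then $Y^t_S\le\pi(\{S\})=0$. Using this, the constraints of (PCF-LP) and Lemma 4.2,

$$|Y^t|=\sum_Sf(S)\,Y^t_S\le\sum_e x_e\,\ell_e(Y^t)+\sum_{\mathcal S}z_{\mathcal S}\,Y^t(\mathcal S)\le t\,(c\cdot x)+\pi\cdot z .$$

Together with (4.2) and $\operatorname{cost}(F)\le A$, this proves the inequality. For the remaining claims take $t=1$, where Lemma 4.2 gives dual feasibility. ∎

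The other values of $t$ recover the trade-off in [SSW07, Theorem 6.1]. Given $\alpha\in(0,1)$, take $t=2\ln\frac1{1-\alpha}$, which is at most $\frac{2\alpha}{1-\alpha}$. The theorem then gives $\operatorname{cost}(F)\le\frac{2}{1-\alpha}\,c\cdot x+\frac1\alpha\,\pi\cdot z$, for all $\alpha$ and all feasible $(x,z)$ at once.

## 5 Implementation of the algorithm

Only step 4 needs a method. We describe it, and then bound the total work.

**5.1 Finding the next tight family.** Let $\mathcal S_0$ be the union of the supports of $Y$ and $y$. Given $\mathcal S_j$ with $y(\mathcal S_j)>0$, put

$$\lambda_j=\frac{\sigma(\mathcal S_j)}{y(\mathcal S_j)},\qquad g_j(\mathcal S)=\sigma(\mathcal S)-\lambda_j\,y(\mathcal S).$$

Use Fact 2.2 to find a minimizer $\mathcal S_{j+1}$ of the submodular function $g_j$ over the subfamilies of $\mathcal S_j$. If $g_j(\mathcal S_{j+1})\ge0$, stop and return $\mathcal S_j$. Otherwise continue with $\mathcal S_{j+1}$.

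**LEMMA 5.1.** *This procedure carries out step 4 with at most $|\mathcal S_0|$ minimizations.*

*Proof.* Suppose $g_j(\mathcal S_{j+1})<0$. Since $\sigma\ge0$, we have $y(\mathcal S_{j+1})>0$ and $\lambda_{j+1}<\lambda_j$. Since $g_j(\mathcal S_j)=0$, we have $\mathcal S_{j+1}\subsetneq\mathcal S_j$. This bounds the number of minimizations.

Suppose the procedure stops at index $j$. For $i<j$ and $\mathcal B\subseteq\mathcal S_i$, submodularity and the choice of $\mathcal S_{i+1}$ give

$$g_i(\mathcal B)-g_i(\mathcal B\cap\mathcal S_{i+1})\ge g_i(\mathcal B\cup\mathcal S_{i+1})-g_i(\mathcal S_{i+1})\ge0 .$$

As $g_j-g_i=(\lambda_i-\lambda_j)\,y$ is monotone, also $g_j(\mathcal B)\ge g_j(\mathcal B\cap\mathcal S_{i+1})$. Therefore every family $\mathcal S$ satisfies

$$g_j(\mathcal S)\ge g_j(\mathcal S\cap\mathcal S_0)\ge g_j(\mathcal S\cap\mathcal S_1)\ge\dots\ge g_j(\mathcal S\cap\mathcal S_j)\ge0 ,$$

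where the first step uses the monotonicity of $\pi$. So no family has a ratio below $\lambda_j$. ∎

**5.2 Polynomial time complexity.**

**THEOREM 5.1.** *Under the assumptions of Theorem 4.1, Algorithm 1 runs in time polynomial in the size of $(G,c)$ and in $\log(1+\pi(2^V))$. It queries the oracle only on families of $O(n^2)$ sets.*

*Proof.* There are at most $n$ iterations, and each introduces at most $2n$ sets. So $\mathcal T$, $\mathcal S_0$ and the support of $Y$ have $O(n^2)$ members. In total there are at most $n$ calls to Fact 2.1 and $O(n^3)$ calls to Fact 2.2.

It remains to bound the size of the numbers. Fact 2.1 is always applied to the original costs. So $y$ is proportional to an integer vector $\hat y$ whose encoding length is bounded by a fixed polynomial in the size of $(G,c)$. Step 5 adds $\sigma(\mathcal S)\,\hat y/\hat y(\mathcal S)$ to $Y$. If $D$ is a common denominator of the entries of $Y$ before this step, then $D\,\hat y(\mathcal S)$ is one afterwards. Initially $D=1$, there are fewer than $n$ such steps, and $0\le Y_S\le\pi(2^V)$. Hence the entries of $Y$, and with them all the $\lambda_j$, have polynomial length. ∎

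This completes the proof of the approximation results of [SSW07].

## 6 Comparison with the integer optimum

We now show that the same algorithm also attains the guarantee of [AGH+25]. Fix an optimal solution $F^*$, and let $C=c(F^*)$ and $P=\pi(\mathcal U(F^*))$, so that $\mathrm{OPT}=C+P$.

For the analysis only, we maintain an edge set $H$, initially $F^*$. At the start of each iteration, as long as some $S\in\mathcal T$ is crossed by exactly one edge of $H$, we delete that edge from $H$. Let $H^t$ be the set at time $t$. Let $a(t)$ be the total $y^t$-value of the sets crossed by no edge of $H^t$, and let $m(t)$ be that of the sets crossed by at least two. Put $M=\int_0^2m(s)\,ds$.

**LEMMA 6.1.** *For every $t$, we have $|Y^0|+\int_0^ta(s)\,ds\le P$.*

*Proof.* We follow the slack of the family $\mathcal W=\mathcal U(H)\cup\mathcal T$. After step 1, $\mathcal W=\mathcal U(F^*)$ contains the support of $Y^0$, so the slack is $P-|Y^0|$. It changes in three ways.

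- When a tight family joins $\mathcal T$, the slack does not increase, by Lemma 4.1.
- When an edge $e$ is deleted on account of $S\in\mathcal T$, any set $R$ that enters $\mathcal U(H)$ was crossed by $e$ alone, just as $S$ was. The symmetric difference $R\triangle S$ was then already in $\mathcal U(H)$, so $R=(R\triangle S)\triangle S$ lies in the closure of the old $\mathcal W$. By Lemma 2.1, $\pi(\mathcal W)$ is unchanged, and the slack does not increase.
- While $Y$ grows, the slack falls at rate $y^s(\mathcal W)\ge a(s)$.

The slack is never negative, and the lemma follows. ∎

**LEMMA 6.2.** *For $0\le t\le2$, we have $\pi(\mathcal T^t)\le P+M+2\,(C-c(H^t))$.*

*Proof.* Let $s\le t$, and suppose that $S\in\mathcal T^t$ is crossed by exactly one edge $e$ of $H^s$. We have $H^t\subseteq H^s$, and no member of $\mathcal T^t$ is crossed by exactly one edge of $H^t$. Hence $e\in F^*\setminus H^t$. The total $y^s$-value of all such sets $S$ is therefore at most $\sum_{e\in F^*\setminus H^t}\ell_e(y^s)\le C-c(H^t)$. Since $\mathcal T^t$ is tight,

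$$\pi(\mathcal T^t)=Y^t(\mathcal T^t)\le|Y^0|+\int_0^t\bigl(a(s)+m(s)+C-c(H^t)\bigr)\,ds .$$

Now apply Lemma 6.1 and $t\le2$. ∎

**THEOREM 6.1.** *Under the assumptions of Theorem 4.1, the output of Algorithm 1 costs at most $2\cdot\mathrm{OPT}$.*

*Proof.* Counting each set once for every edge of $H^t$ that crosses it gives

$$|y^t|-a(t)+m(t)\le\sum_{e\in H^t}\ell_e(y^t)\le c(H^t).$$

Substitute this and Lemma 6.2 into the first inequality of (4.1). For $0\le t\le2$ we obtain

$$A\le2C+P+M+2a(t)-2m(t).$$

Averaging over $t\in[0,2]$ cancels $M$. Lemma 6.1 then gives $A\le2C+P+\int_0^2a(t)\,dt\le2(C+P)$. ∎
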